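# Cost–Backlog Exponents for Wireless Scheduling with Switching Costs on the Line and in the Plane

Claude

*Autonomous unpublished manuscript*

**Abstract.** A network that pays for activating and for switching its base stations (BSs) can approach its minimum energy cost by switching slowly, at the price of long queues. We ask how this price depends on the geometry of the network. We consider lattice networks of arbitrary size with nearest-neighbor interference, a bounded number of single-queue BSs per site, bounded rates, known statistics, and a fixed margin to capacity. If the cost per BS must be within $\epsilon$ of optimal, then the worst-case optimal backlog per BS is, up to logarithmic factors, $\epsilon^{-1}$ on a line without fading, $\epsilon^{-3/2}$ on a line with (possibly correlated) fading, and $\epsilon^{-2}$ in the plane. The planar lower bound holds for all policies, needs no fading, and uses one fixed periodic interference pattern. It shows that the memoryless switching rule of Krishnasamy et al. has the best possible size-independent exponent in the plane. The proof combines a tiling construction with an inequality of Imry–Ma type.

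## I. Introduction

Putting lightly loaded BSs to sleep saves energy, but every change of mode has its own cost. Krishnasamy, Akhil, Arapostathis, Sundaresan and Shakkottai [1] showed that this second cost can be made negligible without losing queue stability. Their *static-split + Max-Weight* rule redraws the active set with a small probability in each slot, and schedules the active BSs by Max-Weight. They observe that queues grow as the cost approaches the optimum [1, Sec. III-E], but do not ask how much growth is necessary.

For one fixed network, periodic time-sharing gives a cost gap $\epsilon$ with backlog $O(1/\epsilon)$. The constant depends on the size of the network, so this says little about a large deployment. There, one would hope to exploit the fact that interference is local. We study whether locality helps in two layouts.

**(i) Line networks**, such as BSs along a road.

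**(ii) Planar networks**, such as BSs covering a city.

### Main Contributions

We determine the exponent of $1/\epsilon$ in the best backlog guarantee that does not depend on network size. The model, with one queue per BS and nearest-neighbor interference, is specified in Section II.

| | No fading | Fading |
|---|---|---|
| Line | $1$ | $3/2$ |
| Plane | $2$ | $2$ |

1. **Locality does not improve the exponent in the plane.** The rule of [1] achieves backlog $O(\epsilon^{-2})$ per BS on every network. We give a periodic planar interference pattern on which, for suitable traffic, no policy improves on this by more than a polylogarithmic factor.

2. **Better policies exist on a line.** We achieve $O(\epsilon^{-1}\log(1/\epsilon))$ without fading and $O(\epsilon^{-3/2})$ with fading.

3. **Fading changes the exponent on a line.** The exponent $3/2$ is necessary already with $O(\log(1/\epsilon))$ network-wide channel states. The cause is the two-stage structure of [1]: BSs are activated before the channel is seen, so the active set must suit all channel states at once.

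The exponents have a simple heuristic explanation. The budget allows one switch per BS every $1/\epsilon$ slots. It also allows regions of side $1/\epsilon$ to be run independently. In dimension $d$, such a region may have to cycle through $\epsilon^{-d}$ activation patterns, and the accumulated service then fluctuates by $\epsilon^{-1}\cdot\epsilon^{-d/2}$. The main difficulty is to show that a scheduler cannot cancel these fluctuations by running other patterns on adaptively chosen subregions.

### Related Work

The closest work is [1], whose drift estimate [1, Lemma 4] gives a per-queue backlog of order $\epsilon^{-3}$. Haritha and Singh [2] propose a drift-plus-penalty algorithm for the same two costs. Without switching costs, optimal energy–delay tradeoffs for a fixed system are due to Berry and Gallager [3] and Neely [4]. Queue lengths under switching delays are studied in [5], [6], with the load as the asymptotic parameter.

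The dependence of delay on network size is studied in [7], and size-independent delay under geometric interference in [8], [9]. These works impose no energy constraint. The lower bounds in [10] concern random access on grids, and those in [11] concern computationally efficient policies. We are not aware of an earlier result in which the optimal cost–backlog exponent depends on the spatial dimension.

Several of our tools are borrowed. Splitting flows by integrality follows Baranyai [12], and scheduling by controlling vector partial sums is surveyed in [13]. Graph partitioning is used for scheduling in [8], and geometrically distributed radii appear in [14]. Random sign patterns give lower bounds for sparse convex combinations in [15]. We encode local constraints by Wang tiles [16] and conflict graphs [17]. The comparison of a region's boundary cost with a random gain of order the square root of its volume is due to Imry and Ma [18].

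*Notation.* We write $[n]=\{1,\dots,n\}$, and logarithms are to base 2. Vector inequalities are coordinatewise, and a scalar added to a vector is added to every coordinate.

## II. System Model

We use the model of [1], with one queue per BS and local interference. The *sites* form a finite box in $\mathbb Z^d$, where $d\in\{1,2\}$. Each site holds between $1$ and $q$ BSs, and there are $M$ BSs in total.

### A. Arrival and Channel Model

The arrival vectors $\mathbf A(t)\in\{0,\dots,b\}^M$ are i.i.d. with mean $\boldsymbol\lambda$. The channel states $H(t)$ are i.i.d. with law $\mu$ on a finite set $\mathcal H$, and are independent of the arrivals. The network is *static* if $|\mathcal H|=1$.

If the set $X\subseteq[M]$ transmits in state $h$, then BS $m$ can send $f_m(h,X)\in\{0,\dots,b\}$ packets. We assume that:

1. $f_m(h,X)=0$ for $m\notin X$;
2. $f_m(h,X')\ge f_m(h,X)$ whenever $m\in X'\subseteq X$;
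3. $f_m(h,X)$ depends on $X$ only through the BSs at the site of $m$ and at adjacent sites.

### B. Resource Allocation

In slot $t$, a policy first chooses the set $J(t)$ of ON BSs. It may use the past, the current arrivals, the statistics and private randomness. It then observes $H(t)$ and chooses $X(t)\subseteq J(t)$ and a service vector $\mathbf S(t)\le\mathbf f(H(t),X(t))$ with nonnegative integer entries. Queues start empty and evolve as
$$\mathbf Q(t+1)=(\mathbf Q(t)+\mathbf A(t)-\mathbf S(t))^+=\mathbf Q(t)+\mathbf A(t)-\mathbf D(t),$$
where $\mathbf D(t)$ counts delivered packets. With $\mathsf C_0,\mathsf C_1>0$, the cost in slot $t$ is
$$\mathsf C_0\,|J(t-1)\setminus J(t)|+\mathsf C_1\,|J(t)|.$$

**Remark 1.** In [1], the scheduler sees only the part of $H(t)$ that determines the rates of the ON BSs. Our results hold under either convention. The lower bounds allow full observation. Our policies can be run on a state drawn from $\mu$ conditionally on the partial observation, which leaves the law of the service process unchanged.

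## III. Optimization Framework

### A. Network Cost and Backlog

A *plan* $\pi$ consists of a set $J_\pi$ and subsets $X_\pi(h)\subseteq J_\pi$ for $h\in\mathcal H$. Its mean service is $\mathbf s(\pi)=\sum_h\mu(h)\mathbf f(h,X_\pi(h))$. Minimizing over random plans, put
$$C^*(\boldsymbol\lambda)=\min\{\mathsf C_1\mathbb E|J_\pi| : \mathbb E\,\mathbf s(\pi)\ge\boldsymbol\lambda\}.$$
This is the linear program of [1, Sec. III-C]. Inside the capacity region, its value is the infimal cost of stable operation [1, Thms. 1 and 2].

We assume a *margin* $\delta>0$: some random plan $\pi^\circ$ has $\mathbb E\,\mathbf s(\pi^\circ)\ge\boldsymbol\lambda+\delta$. For $\epsilon\le\delta$, use $\pi^\circ$ with probability $\epsilon/\delta$ and an optimal plan otherwise. This gives a random plan $\pi^*$ with
$$\mathbb E\,\mathbf s(\pi^*)\ge\boldsymbol\lambda+\epsilon,\qquad \mathsf C_1\mathbb E|J_{\pi^*}|\le C^*(\boldsymbol\lambda)+\mathsf C_1M\epsilon/\delta. \tag{1}$$
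An optimal plan for $\boldsymbol\lambda+\epsilon$ therefore also satisfies (1), and from now on $\pi^*$ denotes such a plan.

**Definition 1 (Cost Gap and Backlog).** A policy has *gap at most $\epsilon$* if the limit superior of its time-averaged expected cost is at most $C^*(\boldsymbol\lambda)+\epsilon M$. Its *backlog* is
$$\limsup_{T\to\infty}\frac1{MT}\sum_{t=1}^T\mathbb E\|\mathbf Q(t)\|_1 .$$

**Definition 2 (Size-Independent Tradeoff).** Fix $q,b,\delta,\mathsf C_0,\mathsf C_1$. For each network and arrival law, take the infimum of the backlog over policies with gap at most $\epsilon$. Let $B_d^{\rm fad}(\epsilon)$ be the supremum of this quantity over all $d$-dimensional instances with these parameters. Let $B_d^{\rm stat}(\epsilon)$ be the supremum over static instances.

Throughout, $C$ and $c_0$ denote positive constants that depend only on these five parameters and may change from line to line. "Sufficiently small $\epsilon$" is meant in the same sense.

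### B. The Three Exponents

**Theorem 1.** *Let $q\ge128$, $b\ge3$ and $0<\delta\le1/4$. For sufficiently small $\epsilon$,*
$$c_0\,\epsilon^{-1}\le B_1^{\rm stat}(\epsilon)\le C\epsilon^{-1}\log(1/\epsilon),$$
$$\frac{c_0\,\epsilon^{-3/2}}{\log^{10}(1/\epsilon)}\le B_1^{\rm fad}(\epsilon)\le C\epsilon^{-3/2},$$
$$\frac{c_0\,\epsilon^{-2}}{\log^{10}(1/\epsilon)}\le B_2^{\rm stat}(\epsilon)\le B_2^{\rm fad}(\epsilon)\le C\epsilon^{-2}.$$
*The upper bounds hold for all $q$, $b$ and $\delta>0$.*

The upper bounds follow from Theorems 2 and 3 after rescaling $\epsilon$ by a constant. The lower bounds are Theorem 4.

### C. Backlog of Static-Split + Max-Weight

Consider the rule $\varphi(\mu,\boldsymbol\lambda+\epsilon,\epsilon)$ of [1]. With probability $\epsilon$ it draws $J(t)$ afresh from the law of $J_{\pi^*}$, and otherwise it keeps $J(t-1)$. It then maximizes $\mathbf Q(t)\cdot\mathbf S(t)$.

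**Theorem 2.** *For $0<\epsilon\le\min(1,\delta)$, this rule has gap at most $C\epsilon$ and backlog at most $3b^2/(2\epsilon^2)$. Locality of interference is not needed.*

*Proof Outline.* We use the standard device of correcting the quadratic Lyapunov function by the solution of a Poisson equation, here that of the activation chain. See Appendix A.

## IV. Policies for Line Networks

### A. Static Channels

Without fading, there is no reason to keep a silent BS ON. A plan is then just a set of BSs. On a line, such sets are the paths of a layered graph, and a random plan is a unit flow. We round a multiple of this flow and halve it repeatedly. This produces a list of paths whose prefixes stay close to the target. The policy cycles through the list, holding each entry for $\lceil1/\epsilon\rceil$ slots.

### B. Fading Channels

Declare every $\lceil1/\epsilon\rceil$-th site a *cut*, and call the maximal runs of other sites *segments*. Let $\mathrm{dist}(v)$ be the distance from $v$ to the nearest cut, or $\infty$ if there is none. Each segment $G$ has a periodic schedule of plans $\pi_G(\tau)$, $\tau\in\mathbb R$, constructed in Appendix B. Neighboring schedules are not coordinated, so we separate them by buffers of random width.

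> **Algorithm 1.** Put $\gamma=\delta/(2b)$. In each slot $t$:
>
> 1. Draw independently a copy $\pi^\circ_t$ of $\pi^\circ$, a uniform $U_t\in[0,1)$, and an integer $R_t\ge1$ with $\mathbb P[R_t>i]=(1+\gamma)^{-i}$ for $i\ge0$.
> 2. Sites with $\mathrm{dist}(v)<R_t$ follow $\pi^\circ_t$.
> 3. Sites with $\mathrm{dist}(v)=R_t$ are OFF.
> 4. Sites of segment $G$ with $\mathrm{dist}(v)>R_t$ follow $\pi_G(t+U_t)$.

A site follows a plan by taking its own part of the plan's ON set and transmitting set. Transmitting BSs use their full available rates.

### C. Performance Guarantees

**Theorem 3.** *For sufficiently small $\epsilon$ and every line network,*

1. *if the network is static, some policy has gap at most $C\epsilon$ and $\mathbb EQ_m(t)\le C\epsilon^{-1}\log(1/\epsilon)$ for all $m,t$;*
2. *Algorithm 1 has gap at most $C\epsilon$ and $\mathbb EQ_m(t)\le C\epsilon^{-3/2}$ for all $m,t$.*

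*Proof Outline.* In both cases we bound the deficit of expected service over every time interval. In Algorithm 1, the geometric law of $R_t$ ensures that each site gains more from the margin in step 2 than it loses in step 3. See Appendix B.

## V. Lower Bounds for All Policies

**Theorem 4.** *For sufficiently small $\epsilon$, there are instances with $q\le128$, $b=3$ and margin $1/4$ on which every policy with gap at most $\epsilon$ has backlog at least*

1. *$c_0\epsilon^{-1}$, for a single static BS;*
2. *$c_0\epsilon^{-3/2}/\log^{10}(1/\epsilon)$, for a line of at most $1/\epsilon$ sites with at most $1+\log(1/\epsilon)$ channel states;*
3. *$c_0\epsilon^{-2}/\log^{10}(1/\epsilon)$, for a static square network of side at most $1/\epsilon$.*

*In part 3, the interference pattern is translation invariant and does not depend on $\epsilon$.*

### A. Cells and Labels

Parts 2 and 3 share one design. Let $\ell\ge2$ be a power of two, let $r\ge2$, and put $K=2^r$. The network consists of *cells* $c\in[\ell]^d$. Each cell has $r^2$ sites, indexed by $(i,j)\in[r]^2$. In the plane they form a square, with rows $i$ numbered southward and columns $j$ eastward. On the line they are consecutive, in lexicographic order. Site $(r,r)$ is the *output site*.

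A *label* is a vector $k\in\mathbb F_2^r$. Each cell has a matrix $u^c\in\mathbb F_2^{r\times r}$, chosen in Section VI, which defines $\mathbf a_c\in\{\pm1\}^K$ by
$$a_c(k)=(-1)^{\sum_{i,j}u^c_{ij}k_ik_j}. \tag{2}$$

Every BS carries a *tile*, which is a short bit string. For a label $k$ and a spare bit $e$, we will specify a tile $\tau_v(k,e)$ at every site $v$. We will also specify a *nominal plan* $\pi(k,e)$ that turns ON exactly the BSs carrying these tiles. The arrival rates are
$$\boldsymbol\lambda=\frac1{2K}\sum_{k,e}\mathbf s(\pi(k,e)). \tag{3}$$
Any arrival law allowed in Section II with this mean may be used.

### B. The Planar Network

Each site has one BS for every tile $(x,y,p_W,p_N,p_E,p_S,e)\in\mathbb F_2^7$. The following pairs *conflict*:

- distinct tiles at the same site;
- horizontally adjacent tiles, unless they have the same $x$ and the western tile's $p_E$ equals the eastern tile's $p_W$;
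- vertically adjacent tiles, unless they have the same $y$ and the northern tile's $p_S$ equals the southern tile's $p_N$.

A transmitting BS has rate 3 if no conflicting BS transmits, and rate 2 otherwise.

At site $(i,j)$ of cell $c$, the *output* of a tile is $o=p_W+p_N+u^c_{ij}xy$. The tile $\tau_v(k,e)$ has $x=k_i$, $y=k_j$ and spare bit $e$. Its other bits are defined recursively:

- $p_W$ and $p_N$ match the neighboring tiles in the cell, and are zero on the cell's western and northern boundaries, respectively;
- $p_E=o$ if $j<r$, and $p_E=0$ otherwise;
- $p_S=o$ if $j=r$ and $i<r$, and $p_S=0$ otherwise.

Sums thus accumulate along each row and then down the last column. The output site therefore has $(-1)^o=a_c(k)$. For fixed $(k,e)$, no two of these tiles conflict, even across cell boundaries.

In $\pi(k,e)$ all ON BSs transmit, so each site is offered $g=3$ packets. The spare bit ensures that $\lambda_m\le3/2$. If all BSs transmit, each has rate 2, so the margin is at least $1/2$.

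### C. The Line Network

Tiles are $(x,y,p,e)\in\mathbb F_2^4$, with output $o=p+u^c_{ij}xy$. Each tile is carried by two BSs, distinguished by a bit $\beta$. Distinct tiles at the same site conflict. Tiles at adjacent sites of one cell conflict unless the right tile's $p$ equals the left tile's $o$.

The channel state is $0$ with probability $3/4$, and is each $h\in[r]$ with probability $1/(4r)$.

- In state $0$, a transmitting BS has rate 3 if no BS with a conflicting tile transmits, and rate 2 otherwise.
- In state $h\in[r]$, a transmitting BS at site $(i,j)$ has rate 1 if it is the only transmitter at its site, all transmitters at adjacent sites have its value of $\beta$, $\beta=x$ in case $h=i$, and $\beta=y$ in case $h=j$. Otherwise its rate is 0.

The tile $\tau_v(k,e)$ has $x=k_i$, $y=k_j$ and spare bit $e$. Its bit $p$ is zero at the first site of a cell, and equals the preceding output elsewhere. Again $(-1)^o=a_c(k)$ at the output site.

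In $\pi(k,e)$, both ON BSs of a site transmit in state $0$, and the one with $\beta=k_h$ transmits in state $h\in[r]$. Each site is offered $g(h)$ packets, where $g(0)=6$ and $g(h)=1$ for $h\in[r]$. Here $\lambda_m\le\frac12(\frac94+\frac14)=\frac54$. Letting all BSs transmit gives mean rate $\frac32$, so the margin is at least $1/4$.

### D. Structure of Near-Optimal Policies

In both networks, put $\bar g=\mathbb E\,g(H(t))$. For a BS $m$ at the output site of $c$, let $\chi_m=(-1)^o$, where $o$ is the output of its tile. Writing $\sum_{m\to c}$ for the sum over these BSs, (3) gives
$$\sum_{m\to c}\chi_m\lambda_m=\frac{\bar g}K\sum_k a_c(k). \tag{4}$$

Set $\kappa_c(t)=k$ if, at every site $v$ of $c$, the ON BSs are exactly those carrying $\tau_v(k,e_v)$ for some bit $e_v$. There is at most one such $k$. If there is none, set $\kappa_c(t)=\bot$, and define $a_c(\bot)=0$. Note that $\kappa_c(t)$ is determined by $J(t)$.

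Slot $t$ is *faulty* for $c$ if at least one of the following holds:

- **(F1)** $\kappa_c(t)=\bot$, or $\kappa_c(t)\ne\kappa_{c'}(t)$ for an adjacent cell $c'$;
- **(F2)** $\kappa_c(t)\ne\kappa_c(t-1)$;
- **(F3)** $\sum_{m\to c}\chi_mD_m(t)\ne g(H(t))\,a_c(\kappa_c(t))$.

**Lemma 1.** *There is a constant $C_*\ge1$, depending only on $\mathsf C_0$ and $\mathsf C_1$, such that in either network every policy with finite backlog and gap at most $\epsilon$ satisfies*
$$\limsup_{T\to\infty}\frac1{T\ell^d}\sum_{t\le T}\sum_c\mathbb P[t\text{ is faulty for }c]\le C_*r^3\epsilon .$$

*Proof Outline for Theorem 4.* Take a time window in which a typical cell can visit only a fraction of the labels. Let $\mathbf y_c$ be its vector of label counts, centered at the uniform value. Then $\|\mathbf y_c\|_2$ is large, and by Lemma 1, $\mathbf y_c$ varies slowly with $c$. By (4), the queues at the output site must absorb an imbalance of about $|\mathbf a_c\cdot\mathbf y_c|$. Lemma 2 below shows that these imbalances cannot be small on average. The complete proofs of Lemma 1 and Theorem 4 are in Appendix C.

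### E. Discussion: Scope of the Results

Exponents larger than 1 are caused by the switching cost. If $\mathsf C_0=0$, drawing $\pi^*$ independently in each slot gives backlog $O(1/\epsilon)$ on every network, by Lemma 3 in Appendix B.

Theorem 4 is a worst-case statement about engineered networks, and we make no claim about typical deployments. It covers policies that know the statistics, and hence also learning policies such as Algorithm 1 of [1]. Our upper bounds assume known statistics and a central scheduler.

## VI. An Inequality for Slowly Varying Fields

For a field $\mathbf y=(\mathbf y_c)_{c\in[\ell]^d}$ with values in $\mathbb R^K$, define
$$\mathrm{TV}(\mathbf y)=\sum_{c\sim c'}\|\mathbf y_c-\mathbf y_{c'}\|_1,\qquad \mathcal N(\mathbf y)=\sum_c\|\mathbf y_c\|_1+\ell\log\ell\cdot\mathrm{TV}(\mathbf y),$$
where the first sum is over unordered adjacent pairs.

**Lemma 2.** *Let $d\in\{1,2\}$. The matrices $u^c$ can be chosen so that every field satisfies*
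$$\sum_c|\mathbf a_c\cdot\mathbf y_c|\ \ge\ \frac1{\sqrt3}\sum_c\|\mathbf y_c\|_2-C\sqrt{\log(K\ell)}\;\ell^{-d/2}\,\mathcal N(\mathbf y), \tag{5}$$
*where $C$ is an absolute constant.*

*Proof.* Choose the $u^c$ independently and uniformly. Let $\xi_c$ be further independent uniform signs.

*Step 1: one cell.* We have $\xi_ca_c(k)=(-1)^{P(k)}$, where $P$ is a uniformly random polynomial function of degree at most two on $\mathbb F_2^r$. Its values at any four distinct points $k,k^1,k^2,k^3$ are independent and uniform.

To see this, note that $k+k^1$ and $k+k^2$ are linearly independent. Hence some affine function is 1 at $k$ and 0 at $k^1$ and $k^2$. Another is 1 at $k$ and 0 at $k^3$. Their product isolates $k$, so evaluation at the four points is a surjective linear map.

Thus $Y=\xi_c\,\mathbf a_c\cdot\mathbf y_c$ has $\mathbb EY^2=\|\mathbf y_c\|_2^2$ and $\mathbb EY^4\le3\|\mathbf y_c\|_2^4$. Hölder's inequality gives
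$$\mathbb E|\mathbf a_c\cdot\mathbf y_c|\ge\frac{(\mathbb EY^2)^{3/2}}{(\mathbb EY^4)^{1/2}}\ge\frac{\|\mathbf y_c\|_2}{\sqrt3}. \tag{6}$$

*Step 2: reduction to a linear process.* The contraction principle [19, Thm. 4.12] implies that, for every bounded set $W\subset\mathbb R^n$,
$$\mathbb E\sup_{w\in W}\Big|\sum_i\xi_i|w_i|\Big|\le2\,\mathbb E\sup_{w\in W}\Big|\sum_i\xi_iw_i\Big|.$$
Symmetrizing, and then applying this conditionally on the $u^c$, we obtain
$$\mathbb E\sup_{\mathcal N(\mathbf y)\le1}\sum_c\big(\mathbb E|\mathbf a_c\cdot\mathbf y_c|-|\mathbf a_c\cdot\mathbf y_c|\big)\le4\,\mathbb E\sup_{\mathcal N(\mathbf y)\le1}\Big|\sum_c\xi_c\,\mathbf a_c\cdot\mathbf y_c\Big|. \tag{7}$$

*Step 3: decomposition by scale.* Let
$$Z=\max_I|I|^{-1/2}\Big\|\sum_{c\in I}\xi_c\mathbf a_c\Big\|_\infty,$$
where $I$ ranges over the at most $2\ell^d$ dyadic cubes of $[\ell]^d$. Each coordinate is a sum of independent signs, so $\mathbb EZ\le C\sqrt{\log(K\ell)}$. If a field $\mathbf w$ is constant on dyadic cubes of side $s$, then
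$$\Big|\sum_c\xi_c\,\mathbf a_c\cdot\mathbf w_c\Big|\le Zs^{-d/2}\sum_c\|\mathbf w_c\|_1. \tag{8}$$

Let $\mathbf y^{(s)}$ be obtained by averaging $\mathbf y$ over dyadic cubes of side $s$. Within one such cube, join each ordered pair of points by the path that corrects the coordinates in order. Each edge lies on at most $s^{d+1}$ of these paths. Hence
$$\sum_c\|\mathbf y_c-\mathbf y^{(s)}_c\|_1\le s\,\mathrm{TV}(\mathbf y),\qquad\text{and so}\qquad\sum_c\|\mathbf y^{(s)}_c-\mathbf y^{(2s)}_c\|_1\le3s\,\mathrm{TV}(\mathbf y).$$
Apply (8) to each term of $\mathbf y=\mathbf y^{(\ell)}+\sum_s(\mathbf y^{(s)}-\mathbf y^{(2s)})$, where $s=1,2,4,\dots,\ell/2$. Since $d\le2$,
$$\Big|\sum_c\xi_c\,\mathbf a_c\cdot\mathbf y_c\Big|\le Z\Big(\ell^{-d/2}\sum_c\|\mathbf y_c\|_1+3\,\mathrm{TV}(\mathbf y)\sum_ss^{1-d/2}\Big)\le3Z\ell^{-d/2}\mathcal N(\mathbf y).$$

Thus (7) is at most $12\ell^{-d/2}\,\mathbb EZ$. Fix matrices for which the supremum on the left of (7) is at most its mean. Then (6) and homogeneity give (5). ∎

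## VII. Conclusion

With switching costs and nearest-neighbor interference, the size-independent backlog exponent is $1$ on a static line, $3/2$ on a fading line, and $2$ in the plane. The logarithmic gaps in Theorem 1 remain open. Our line construction also uses fading that is correlated along the whole network. For fading that is independent across sites, our results place the exponent only between $1$ and $3/2$.

## Appendix A: Proof of Theorem 2

The law of $J(t)$ converges to that of $J_{\pi^*}$, and the expected switching cost is at most $\mathsf C_0M\epsilon$ per slot. The bound on the gap follows from (1).

Let $\bar{\mathbf s}=\mathbb E\,\mathbf s(\pi^*)$ and $\mathbf s_j=\mathbb E[\mathbf s(\pi^*)\mid J_{\pi^*}=j]$, with $\mathbf s_j=\mathbf 0$ if $j$ has probability zero. Put $\mathbf Y(t)=(\mathbf s_{J(t)}-\bar{\mathbf s})/\epsilon$, so that $\|\mathbf Y(t)\|_\infty\le b/\epsilon$. Write $\mathbb E_t$ for expectation given $(\mathbf Q(t),J(t))$. The Max-Weight rule gives
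$$\mathbb E_t\|\mathbf Q(t+1)\|_2^2\le\|\mathbf Q(t)\|_2^2+2\mathbf Q(t)\cdot(\boldsymbol\lambda-\mathbf s_{J(t)})+Mb^2 .$$
Given $(\mathbf Q(t),J(t))$, the vector $\mathbf Y(t+1)$ is independent of $\mathbf Q(t+1)$ and has mean $(1-\epsilon)\mathbf Y(t)$. Each queue changes by at most $b$ per slot, so
$$\mathbb E_t[\mathbf Q(t+1)\cdot\mathbf Y(t+1)]\ge(1-\epsilon)\,\mathbf Q(t)\cdot\mathbf Y(t)-Mb^2/\epsilon .$$
Therefore $V(t)=\|\mathbf Q(t)\|_2^2-2\mathbf Q(t)\cdot\mathbf Y(t)$ satisfies
$$\mathbb E_tV(t+1)-V(t)\le2\mathbf Q(t)\cdot(\boldsymbol\lambda-\bar{\mathbf s})+\frac{3Mb^2}\epsilon\le-2\epsilon\|\mathbf Q(t)\|_1+\frac{3Mb^2}\epsilon .$$
Since $V(t)\ge-Mb^2/\epsilon^2$, summing over $t$ proves the claim. ∎

## Appendix B: Proof of Theorem 3

We use a standard single-queue estimate.

**Lemma 3.** *Suppose that the services $S_m(t)$, $t\ge1$, are independent of each other and of the arrivals. Let $\theta>0$ and $\Delta\ge0$. If $\sum_{t\in I}\mathbb ES_m(t)\ge(\lambda_m+\theta)|I|-\Delta$ for every interval $I$, then $\mathbb EQ_m(t)\le\Delta+b^2/(2\theta)$ for all $t$.*

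*Proof.* Let $Z_t$ be $A_m(t)-S_m(t)$ minus its mean. Unrolling the queue recursion gives
$$Q_m(t+1)\le\Delta+\max_{0\le i\le t}\ \sum_{\tau=t-i+1}^t(Z_\tau-\theta).$$
Each $Z_\tau$ lies in an interval of length $2b$. With $\alpha=2\theta/b^2$, Hoeffding's lemma gives $\mathbb Ee^{\alpha(Z_\tau-\theta)}\le1$. By the supermartingale maximal inequality, the maximum exceeds $x$ with probability at most $e^{-\alpha x}$. Its mean is thus at most $1/\alpha$. ∎

Let the sites be $1,\dots,n$, and note that $n\le M$.

### A. Static Channels

Turning OFF the silent BSs of $\pi^*$ preserves (1). We may therefore regard $\pi^*$ as a random set $X^*$.

For a set $X$, let $X_v$ be its part at site $v$, with $X_0=X_{n+1}=\emptyset$. Form a layered graph whose nodes in layer $v\in\{0,\dots,n\}$ are the possible pairs $(X_v,X_{v+1})$. Its arcs from layer $v-1$ to layer $v$ are the triples $(X_{v-1},X_v,X_{v+1})$. After adding a source and a sink, sets correspond bijectively to source–sink paths.

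By locality, $f_m(X)$ and $|X_v|$ are linear functions of the path's arc indicator vector. The coefficients of each have $\ell_1$ norm at most $b'=8^q\max(b,q)$. The mean indicator vector $\mathbf x$ of $X^*$ is a unit flow.

By flow integrality, every nonnegative flow of integer value can be rounded, up or down on each arc, to an integer flow of the same value. Take the least $p$ with $2^p\ge2b'/\epsilon$, and round $2^p\mathbf x$. Then recursively split each integer flow $\Phi$ of value $2^i>1$ into a rounding $\Phi'$ of $\Phi/2$ and the remainder $\Phi-\Phi'$.

Both parts are nonnegative and within $1/2$ of $\Phi/2$ on every arc. By induction, every flow of value $2^i$ in this binary tree is within $1$ of $2^i\mathbf x$ on every arc. The graph is acyclic, so the leaves are paths. List them from left to right, hold each for $L=\lceil1/\epsilon\rceil$ slots, and repeat.

Over one period, the service of BS $m$ differs from its target $2^pL\,\mathbb Ef_m(X^*)$ by at most $b'L$. Each prefix of the list is a union of at most $p+1$ subtrees. Over any initial part of a period, the error is therefore at most $b'L(p+2)$. Since $b'/2^p\le\epsilon/2$, Lemma 3 applies with $\theta=\epsilon/2$ and $\Delta=CLp$. This proves the backlog bound.

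The average number of ON BSs is at most $\mathbb E|X^*|+nb'/2^p$, and the average switching cost is at most $\mathsf C_0M/L$. By (1), the gap is at most $C\epsilon$.

### B. Fading Channels

Assume $\epsilon\le\delta/2$, and put $\bar{\mathbf s}=\mathbb E\,\mathbf s(\pi^*)$.

*Segment schedules.* Let $G$ be a segment with $N\le q/\epsilon$ BSs. Associate with each plan the vector
$$\big((s_m(\pi))_{m\in G},\ |J_\pi\cap G|\big)\in\mathbb R^{N+1}.$$
By Carathéodory's theorem, its mean under $\pi^*$ is a convex combination of the vectors of at most $N+2$ plans. Split each weight $w$ into $\lceil(N+2)w\rceil$ equal pieces. This gives $n'$ pieces, with $N+2\le n'\le2(N+2)$.

Give a piece of weight $w'$ the duration $(N+2)w'/\epsilon$, which is at most $1/\epsilon$. Put the pieces in a uniformly random order, chosen once, and repeat them periodically. This defines $\pi_G(\tau)$.

For $m\in G$, let
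$$\Delta_m=\sup_{\tau_1<\tau_2}\Big|\int_{\tau_1}^{\tau_2}\big(s_m(\pi_G(\tau))-\bar s_m\big)\,d\tau\Big|.$$
The integrals over the pieces sum to zero and are bounded by $b/\epsilon$. If $Z_i$ is the sum of the first $i$ of them, then $\Delta_m\le2\max_i|Z_i|$.

The sequence $Z_i/(n'-i)$, $i<n'$, is a martingale. The summands are nonpositively correlated, so $\mathbb EZ_i^2\le ib^2/\epsilon^2$. Doob's $L^2$ inequality gives $\mathbb E\max_{i\le n'/2}|Z_i|\le3b\sqrt{n'}/\epsilon$. Reversing the order handles $i>n'/2$. Hence
$$\mathbb E\Delta_m\le12b\sqrt{n'}/\epsilon\le C\epsilon^{-3/2}. \tag{9}$$

*Backlog.* Adjacent sites have values of $\mathrm{dist}$ that differ by at most one. So if a site follows a plan, each neighbor either follows the same plan or is OFF. By locality and monotonicity, its BSs receive at least the rates that the plan prescribes.

Condition on the random orders. The services in different slots are then independent. For BS $m$ at site $v$, let $p_+$, $p_0$ and $p_-$ be the probabilities that $R_t$ is greater than, equal to, and less than $\mathrm{dist}(v)$. For every interval $I$,
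$$\sum_{t\in I}\mathbb ES_m(t)\ge\big[p_+(\lambda_m+\delta)+p_-(\lambda_m+\epsilon)\big]|I|-\Delta_m,$$
where $\Delta_m=0$ at cuts.

We have $p_0\le\gamma p_+$ and $\lambda_m+\epsilon\le b$. The bracket therefore exceeds $\lambda_m+\epsilon$ by at least $p_+\delta/2-p_0b\ge0$. Lemma 3 with $\theta=\epsilon$, followed by (9), gives $\mathbb EQ_m(t)\le C\epsilon^{-3/2}$.

*Cost.* Let $\tilde J(t)=\bigcup_G\big(J_{\pi_G(t+U_t)}\cap G\big)$. Its long-run mean size is at most $\mathbb E|J_{\pi^*}|$. The times $t+U_t$ increase, and each segment schedule changes piece at long-run rate at most $2\epsilon$. So the average switching cost of $\tilde J$ is at most $2\mathsf C_0M\epsilon$.

There are at most $\epsilon n$ cuts. The sets $J(t)$ and $\tilde J(t)$ therefore differ in at most $q(2R_t+1)\epsilon n$ BSs. Since $\mathbb ER_t=1+1/\gamma$, this adds at most $CM\epsilon$ to the expected cost per slot. By (1), the gap is at most $C\epsilon$. ∎

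## Appendix C: Proofs of Lemma 1 and Theorem 4

We may restrict attention to policies with finite backlog. For such a policy, $\mathbb EQ_m(T)=o(T)$. Indeed, if $\mathbb EQ_m(T)\ge\alpha T$, then the mean stays above $\alpha T/2$ for the next $\lfloor\alpha T/(2b)\rfloor$ slots. This cannot happen for arbitrarily large $T$. Consequently,
$$\frac1T\sum_{t\le T}\mathbb E\,\mathbf D(t)\to\boldsymbol\lambda. \tag{10}$$

### A. Proof of Lemma 1

Let $N_v$ be the number of ON BSs at site $v$ in a given slot, and let $D_v$ be the number of packets delivered there. Call $v$ *good* if its ON BSs are exactly those carrying one tile and $D_v=g(H(t))$. Otherwise call it *bad*.

A BS without traffic never delivers a packet. The tile at a good site $v$ is therefore $\tau_v(k,e)$ for some $k$ and $e$.

*Step 1: bad sites and switches are rare.* In the plane, put $\rho_v=5N_v-2D_v+1$. If $N_v=0$, then $\rho_v=1$. If $N_v=1$, then $\rho_v=2(3-D_v)$. If $N_v\ge2$, then $D_v\le2N_v$, and so $\rho_v\ge3$. Thus $\rho_v\ge\mathbf 1\{v\text{ is bad}\}$.

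On the line, put $\rho_v=8N_v-4D_v+3$, and condition on $J(t)$, which is independent of $H(t)$. In every state $h\ne0$ we have $D_v\le1$. This gives the following bounds.

| ON BSs at $v$ | Bound on $D_v$ in state 0 | $\mathbb E[\rho_v\mid J(t)]$ |
|---|---|---|
| none | $0$ | $=3$ |
| one | $3$ | $\ge1$ |
| two, same tile | $6$ | $=4\,\mathbb E[g(H(t))-D_v\mid J(t)]$ |
| two, different tiles | $4$ | $\ge6$ |
| three or more | $2N_v$ | $\ge2N_v+2$ |

In the third row, $g(H(t))-D_v$ is a nonnegative integer that vanishes only if $v$ is good. Hence $\mathbb E\rho_v\ge\mathbb P[v\text{ is bad}]$ in both networks.

The total arrival rate of a site is $3$ in the plane and $19/4$ on the line. By (10), the time average of $\mathbb E\rho_v$ therefore equals, up to $o(1)$, that of $5(\mathbb EN_v-1)$ in the plane and that of $8(\mathbb EN_v-2)$ on the line.

The nominal plans use one and two BSs per site, respectively, and their activation cost is an upper bound on $C^*(\boldsymbol\lambda)$. The assumption on the gap now gives
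$$\limsup_{T\to\infty}\frac1T\sum_{t\le T}\Big(\frac{\mathsf C_1}8\sum_v\mathbb P[v\text{ is bad at }t]+\mathsf C_0\,\mathbb E|J(t-1)\setminus J(t)|\Big)\le\epsilon M. \tag{11}$$

*Step 2: faults require bad sites or switches.* Let $W_c$ be the set of sites in $c$ and in its adjacent cells. We claim that
$$\mathbb P[\text{(F1) holds for }c\text{ at }t]\le4r\sum_{v\in W_c}\mathbb P[v\text{ is bad at }t]. \tag{12}$$

In the plane, suppose that all sites of $W_c$ are good. Their tiles do not conflict, so $x$ is constant along rows and $y$ is constant along columns. Every tile with traffic at a diagonal site has $x=y$. Each of these cells therefore has a vector $k$ with $x=k_i$ and $y=k_j$ throughout. Tiles with traffic obey the local rules for the remaining bits, so by induction they equal $\tau_v(k,e_v)$. Adjacent cells share all their $x$ values or all their $y$ values, so their labels agree. Thus (F1) fails, and (12) follows.

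On the line, suppose that $J(t)$ satisfies (F1). Then at least one of the following cases occurs.

- At some site $v\in W_c$, the ON set is not the pair carrying a tile of the form $\tau_v(k,e)$. This site is bad in every channel state.
- Two adjacent ON tiles in $W_c$ conflict. One of the two sites is bad in state $0$.
- For some $h\in[r]$, two of the $x$ and $y$ bits in $W_c$ that represent coordinate $h$ differ. If all sites of the interval $W_c$ were good in state $h$, their transmitters would share one value of $\beta$. This value would equal both bits, which is impossible.

Indeed, if none of these occurs, the tiles in $W_c$ are those of a single label. So (F1) implies that some channel state, determined by $J(t)$, forces a bad site. That state has conditional probability at least $1/(4r)$, which proves (12).

If (F2) holds, then either (F1) holds at $t$ or $t-1$, or a BS of $c$ is switched OFF. If (F3) holds, then either (F1) holds or the output site is bad. Each site lies in at most five of the sets $W_c$, and $M\le128r^2\ell^d$. Combining (11) and (12) proves the lemma. ∎

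### B. Proof of Theorem 4, Parts 2 and 3

*Parameters.* Put $\Lambda=\log(1/\epsilon)$ and $\eta=8C_*\epsilon\Lambda^3$. Let $\ell$ be the largest power of two not exceeding $1/\eta$. Let $K=2^r$ be the largest power of two not exceeding $\ell^d/\Lambda^4$, and put $T=\lfloor K/(8\eta)\rfloor$.

For small $\epsilon$ we have $2\le r\le d\Lambda$ and $T\ge K$. Also $r^2\ell\le1/\epsilon$, which gives the stated network sizes. Choose the matrices $u^c$ by Lemma 2. By Lemma 1, the long-run expected fraction of faulty cell–slot pairs is at most $\eta$.

Fix a window $\{t,\dots,t+T-1\}$. Let $F_c$ be the number of its slots that are faulty for $c$, and define
$$y_c(k)=\#\{\tau\text{ in the window}:\kappa_c(\tau)=k\}-T/K .$$

*Step 1: the field varies slowly.* Clearly $\|\mathbf y_c\|_1\le2T$. A slot in which two adjacent cells have different labels is faulty for both. Hence $\|\mathbf y_c-\mathbf y_{c'}\|_1\le F_c+F_{c'}$, and
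$$\mathcal N(\mathbf y)\le2T\ell^d+4\ell\log\ell\sum_cF_c. \tag{13}$$

*Step 2: the field is large.* Suppose that $F_c<K/4$. By (F2), cell $c$ uses at most $F_c+1\le K/4$ labels in the window. The sum of $y_c(k)$ over these labels is at least $T-F_c-T/4\ge T/2$. Cauchy–Schwarz gives $\|\mathbf y_c\|_2\ge T/\sqrt K$. Thus, whatever the value of $F_c$,
$$\|\mathbf y_c\|_2\ge\frac T{\sqrt K}\Big(1-\frac{4F_c}K\Big). \tag{14}$$

*Step 3: the queues absorb the imbalance.* By (4), (F3) and the queue recursion,
$$\begin{aligned}\bar g\;\mathbf a_c\cdot\mathbf y_c={}&\sum_{m\to c}\chi_m\big(Q_m(t)-Q_m(t+T)\big)+\sum_\tau\sum_{m\to c}\chi_m\big(A_m(\tau)-\lambda_m\big)\\&-\sum_\tau\big(g(H(\tau))-\bar g\big)\,a_c(\kappa_c(\tau))+E_c,\end{aligned}$$
where $\tau$ runs over the window and $|E_c|\le CF_c$.

Both sums over $\tau$ are martingales with bounded increments. For the second, this uses the fact that $\kappa_c(\tau)$ is fixed before $H(\tau)$ is drawn. Since $\bar g\ge1$,
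$$\mathbb E|\mathbf a_c\cdot\mathbf y_c|\le\sum_{m\to c}\mathbb E\big[Q_m(t)+Q_m(t+T)\big]+C\,\mathbb EF_c+C\sqrt T. \tag{15}$$

*Step 4: averaging.* Inequality (5) holds for every field, so it applies to the random field $\mathbf y$. Insert (13) and (14), take expectations, and use (15). Then divide by $\ell^d$ and average over the starting time $t$.

The limit superior of the average of $\ell^{-d}\sum_c\mathbb EF_c$ is at most $\eta T$. If $B$ denotes the backlog of the policy, we obtain
$$256r^2B\ \ge\ \frac T{\sqrt{3K}}\Big(1-\frac{4\eta T}K\Big)-C\sqrt\Lambda\,\ell^{-d/2}\,T\,(1+\eta\ell\log\ell)-C\eta T-C\sqrt T .$$

The first term is at least $T/(2\sqrt{3K})$. We have $\eta\le1/\ell\le\ell^{-d/2}\le\Lambda^{-2}K^{-1/2}$ and $\log\ell\le\Lambda$. The second and third terms are therefore at most $C\Lambda^{-1/2}\,T/\sqrt K$ in absolute value. The last is at most $C\sqrt\eta\;T/\sqrt K$.

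For sufficiently small $\epsilon$ the first term dominates, and
$$B\ \ge\ \frac{c_0T}{r^2\sqrt K}\ \ge\ \frac{c_0\sqrt K}{\eta\Lambda^2}\ \ge\ \frac{c_0\,\eta^{-1-d/2}}{\Lambda^4}\ \ge\ \frac{c_0\,\epsilon^{-1-d/2}}{\Lambda^{10}}.$$
Taking $d=1$ and $d=2$ proves parts 2 and 3.

### C. Proof of Theorem 4, Part 1

Take one BS with rate 1 and Bernoulli$(1/2)$ arrivals, so that $C^*=\mathsf C_1/2$. By (10), its long-run expected ON fraction is at least $1/2$. A gap of at most $\epsilon$ then bounds the ON fraction by $1/2+\epsilon/\mathsf C_1$. It also bounds the rate of switches in each direction by $\epsilon/\mathsf C_0$.

Let $w=\lfloor\mathsf C_0/(8\epsilon)\rfloor$. In the long-run average over windows of $w$ slots, the probability that the BS is OFF throughout the window is at least
$$\frac12-\frac\epsilon{\mathsf C_1}-\frac{w\epsilon}{\mathsf C_0}\ge\frac14 .$$
By Chebyshev's inequality, a window has fewer than $w/4$ arrivals with probability at most $4/w\le1/8$. So, with average probability at least $1/8$, the queue holds at least $w/4$ packets at the end of the window. The backlog is therefore at least $w/32$. ∎
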